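# Limits of learning kernels from multiple similarity matrices with $\ell_p$-norm MKL

Claude

*Autonomous unpublished manuscript*

## Abstract

Kundu, Tankasali, Bhattacharyya and Ben-Tal learn one kernel from each of $m$ similarity matrices and combine the kernels by Multiple Kernel Learning (MKL). They pose the problem with standard MKL, but solve it for a variant that is convex in the kernels. We study how far their guarantees extend to $\ell_p$-norm MKL, $1\le p<\infty$, with losses that are $s$-th powers of nonnegative convex functions.

If $1/p+1/s\le1$ and each loss vanishes at some feasible kernel, the problem has an exact convex reformulation. For general similarity matrices it is NP-hard for every $p$ and each of their three matrix losses. If $1/p+1/s>1$, polynomial time suffices for the approximation ratio $O((m/\log m)^\kappa)$, where $\kappa=\frac{s}{s+1}(\frac1p+\frac1s-1)$. Under the Exponential Time Hypothesis (ETH), no smaller order is possible. This lower bound holds for the Frobenius loss when eigenvectors are fixed, and for weighted Frobenius losses when they are free.

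For $p=1$ and the plain Frobenius loss, the problem with free eigenvectors has a polynomial-time approximation scheme. Fixing the eigenvectors, which was proposed to save computation, therefore raises the attainable ratio from $1+\epsilon$ to order $\sqrt{m/\log m}$, assuming ETH.

## 1 Introduction

A similarity matrix that is not positive semidefinite (psd) must be repaired before a support vector machine (SVM) can use it. Given several such matrices, a learner must decide how to repair each one and how much weight to give it. The two decisions interact, because a repair helps only in proportion to the weight of its kernel. This paper measures the computational cost of that interaction.

Let $\mathbf y\in\{\pm1\}^n$ contain both labels, let $Y=\mathrm{diag}(\mathbf y)$, and let $C>0$. The SVM value of a psd matrix $K$ is

$$\omega(K)=\max\Big\{\mathbf 1^\top\alpha-\tfrac12\alpha^\top YKY\alpha\;:\;\alpha^\top\mathbf y=0,\ 0\le\alpha\le C\mathbf 1\Big\}.\tag{1}$$

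The feasible set is closed under $\alpha\mapsto\alpha/R$ for $R\ge1$. Hence

$$K'\succeq K/R,\quad R\ge1\quad\Longrightarrow\quad\omega(K')\le R\,\omega(K).\tag{2}$$

### 1.1 Background and Related work

Luss and d'Aspremont [13] learn a kernel from one indefinite matrix under the squared Frobenius loss. Ying et al. [17] solve their problem by smooth optimization, and Chen et al. [5] learn only the spectrum. All these problems are convex.

The closest work is that of Kundu et al. [1]. They define a problem with $m$ matrices through the MKL of Lanckriet et al. [11], and remark that other standard MKL formulations can be substituted. Their algorithm EMKL, and its fixed-eigenvector version REKL, come with a bound of $O(m^2\log n/\epsilon^2)$ solver calls. Both algorithms use a formulation that *maximizes* over the kernel weights [1, Eq. (10)]. The formulation of [11] and its $\ell_p$ extension [10] *minimize* over them, and then the objective is no longer convex in the kernels. We know of no earlier hardness result or approximation guarantee for that problem. Recent work on nonconvex sparse MKL [4] keeps the kernels fixed.

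Several of our tools are borrowed. The conversion of norms on kernel weights into norms on predictors appears in [14], and products of weights appear in composite kernel learning [15]. Minimizing an $\ell_a$ quasi-norm, $a<1$, is strongly NP-hard [6], and Theorem 4.1 ends with the same concavity argument. Other sparse problems are shown hard to approximate in [2, 12]. Saving a logarithm by enumeration is familiar from [3]. Lemma 4.2 combines the splitting and fingerprinting used in parameterized inapproximability [9] with disperser-style gap amplification [16], using Zuckerman's extractors [18].

**Contributions:** Write $\Delta=\frac1p+\frac1s-1$ and $\kappa=\frac{s\Delta}{s+1}$, where the losses are $s$-th powers of nonnegative convex functions.

- Unless P = NP, the guarantee for EMKL has no analogue for any finite $p$ and any of the three matrix losses of [1] (Theorem 4.1).
- When each loss vanishes at a feasible kernel, the sign of $\Delta$ decides the complexity of this class of losses. For $\Delta\le0$ the problem reduces to one convex program (Proposition 3.1). For $\Delta>0$ the best polynomial-time ratio has order exactly $(m/\log m)^\kappa$, assuming ETH (Theorems 3.2 and 4.2).
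- For $p=1$ and powers of the Frobenius norm, that lower bound applies to the fixed-eigenvector problem, while the unrestricted problem has an approximation scheme (Theorem 3.3).

Section 2 defines the problems. Section 3 gives the algorithms, and Section 4 the lower bounds.

## 2 Problem formulation

Fix rational numbers $p,s\in[1,\infty)$. Let $\mathcal K=\{K\succeq0:\mathrm{tr}\,K=\tau\}$. Given symmetric matrices $S_1,\dots,S_m$ and $\rho>0$, we minimize

$$F(\beta,K_1,\dots,K_m)=\omega\Big(\sum_i\beta_iK_i\Big)+\rho\sum_iL_i(K_i-S_i)\tag{3}$$

over $\beta\ge0$ with $\|\beta\|_p\le1$, and over $K_i\in\mathcal K_i$. The minimum is denoted $F^*$. There are two versions.

- In the **unrestricted** problem, $\mathcal K_i=\mathcal K$.
- In the **restricted** problem, $\mathcal K_i$ consists of the matrices in $\mathcal K$ that are diagonal in a given orthonormal eigenbasis of $S_i$.

For $p=1$ these are formulations (6) and (7) of [1], with the MKL defined in its Eq. (5).

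A loss has *order $s$* if $L_i\ge0$ and $h_i(K)=L_i(K-S_i)^{1/s}$ is convex. Every nonnegative convex loss has order 1. The matrix losses of [1] are

$$\mathcal L_1(X)=\sum_{j,l}|X_{jl}|,\qquad\mathcal L_2(X)=\|X\|_F,\qquad\mathcal L_3(X)=\|X\|_F^2,$$

of orders 1, 1 and 2. In the restricted problem, $\mathcal L_2$ is the Euclidean distance between spectra, which is the loss used with REKL.

We assume Lipschitz losses whose values and subgradients are computable in polynomial time. Our upper bounds are stated for exact solutions of convex programs. The ellipsoid method [7] reaches additive error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. Since $F^*\ge\omega(m\tau I)\ge\min\{C,1/(m\tau)\}$, the resulting relative error can be made arbitrarily small.

## 3 Kernel Learning using Convex Programs

Let $K_i^0$ minimize $h_i$ on $\mathcal K_i$. Put $d_i=h_i-h_i(K_i^0)$ and

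$$\tilde F=\omega\Big(\sum_i\beta_iK_i\Big)+\rho\sum_id_i(K_i)^s,\qquad F_0=\rho\sum_ih_i(K_i^0)^s.$$

Then

$$\tilde F+F_0\le F\le2^{s-1}(\tilde F+F_0).\tag{4}$$

Thus ratio $R$ for $\tilde F$ gives ratio $2^{s-1}R$ for $F$. If $F_0=0$, then $F=\tilde F$.

Let $\mathcal C$ be the set of triples $(\beta,M,c)$ satisfying

$$\beta_i\ge0,\qquad M_i\in\beta_i\mathcal K_i,\qquad c_i\ge\beta_id_i(M_i/\beta_i)$$

for all $i$. The last condition means $c_i\ge0$ when $\beta_i=0$. Perspectives of convex functions are convex, so $\mathcal C$ is a convex cone.

To *dilute* such a triple to weights $\beta'\ge\beta$, set

$$K_i'=\frac{M_i+(\beta_i'-\beta_i)K_i^0}{\beta_i'},$$

with $K_i'=K_i^0$ if $\beta_i'=0$. By convexity and $d_i(K_i^0)=0$,

$$K_i'\in\mathcal K_i,\qquad\beta_i'K_i'\succeq M_i,\qquad\beta_i'd_i(K_i')\le c_i.\tag{5}$$

### 3.1 An exact reformulation for $\Delta\le0$

Consider the program

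$$\begin{aligned}\min\quad&\omega\Big(\sum_iM_i\Big)+\rho\sum_iv_i\\\text{s.t.}\quad&(\beta,M,c)\in\mathcal C,\quad u,v\ge0,\quad\sum_iu_i\le1,\quad\beta_i\le u_i^{1/p},\quad c_i\le u_i^{1/p}v_i^{1/s}.\end{aligned}\tag{6}$$

**Proposition 3.1.** *Let the losses have order $s$, and let $\Delta\le0$. In both versions of (3), program (6) is convex and yields a solution with $F\le2^{s-1}F^*$. This solution is optimal if each $h_i$ vanishes somewhere on $\mathcal K_i$.*

*Proof.* The function $u^{1/p}v^{1/s}$ is concave because $1/p+1/s\le1$. Hence (6) is convex.

A feasible point of (3) gives a point of (6) with value $\tilde F$. Take $M_i=\beta_iK_i$, $c_i=\beta_id_i(K_i)$, $u_i=\beta_i^p$ and $v_i=d_i(K_i)^s$.

Conversely, dilute a feasible point of (6) to $\beta_i'=u_i^{1/p}$. By (5), $d_i(K_i')^s\le v_i$ and the SVM value does not increase. So (6) yields a minimizer of $\tilde F$. Now apply (4). $\square$

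### 3.2 Relaxation and dilution for $\Delta>0$

Define $r<1$ by $1/r=1/p+1/s=1+\Delta$. Choose an integer $1\le k\le m$ and partition $\{1,\dots,m\}$ into $k$ blocks of size at most $2m/k$.

Let $\mathcal B$ consist of the vectors that equal $j_l/k$ on block $l$, where $j_1,\dots,j_k$ are positive integers with sum $2k$. Then $|\mathcal B|\le4^k$, and $\|b\|_1\le4m/k$ for $b\in\mathcal B$. Every probability vector is dominated by a member of $\mathcal B$: if block $l$ has mass $\pi_l$, choose $j_l\ge\lfloor k\pi_l\rfloor+1$.

---

**Algorithm 1** Relaxation and dilution

1. For each $b\in\mathcal B$, minimize $\omega(\sum_iM_i)+\rho(\sum_ic_ib_i^{-\Delta})^s$ over $(\beta,M,c)\in\mathcal C$ with $\|\beta\|_p\le1$. Keep the solution with the smallest value.
2. Set $R=1+(4m/k)^\kappa$ and $\gamma_i=(c_i/\|c\|_r)^{r/p}$. If $c=0$, set $\gamma=0$.
3. Dilute $(\beta,M,c)/R$ to $\beta'=(\beta+(R-1)\gamma)/R$. Return $\beta'$ and the kernels $K_i'$.

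---

**Theorem 3.2.** *Let the losses have order $s$, and let $\Delta>0$. In both versions of (3), Algorithm 1 solves at most $4^k$ convex programs after finding the $K_i^0$. It returns a feasible point with*

$$F\le2^{s-1}\big(1+(4m/k)^\kappa\big)F^*.$$

*In particular, $k=\lceil\log_2m\rceil$ gives ratio $O((m/\log m)^\kappa)$ in polynomial time.*

*Proof.* Take a minimizer of $\tilde F$, and put $M_i=\beta_iK_i$ and $c_i=\beta_id_i(K_i)$. Choose $b\in\mathcal B$ with $b_i\ge(c_i/\|c\|_r)^r$, or any $b$ if $c=0$. Since $1-r\Delta=r$,

$$\sum_ic_ib_i^{-\Delta}\le\|c\|_r\le\|\beta\|_p\Big(\sum_id_i(K_i)^s\Big)^{1/s},$$

where the second step is Hölder's inequality. So the value kept in Step 1 is at most $\min\tilde F$.

Now let $b$ and $(\beta,M,c)$ be the ones kept, and put $P=\sum_ic_ib_i^{-\Delta}$. Hölder's inequality gives

$$\|c\|_r\le P\|b\|_1^\Delta\le P(4m/k)^\Delta.$$

We have $\|\gamma\|_p\le1$, so $\|\beta'\|_p\le1$. By (2) and (5), the returned SVM value is at most $R\,\omega(\sum_iM_i)$.

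By (5), $d_i(K_i')=0$ when $c_i=0$, and $d_i(K_i')\le c_i/((R-1)\gamma_i)$ otherwise. Therefore

$$\sum_id_i(K_i')^s\le\frac{\|c\|_r^s}{(R-1)^s}\le P^s(4m/k)^{s\Delta-s\kappa}=(R-1)P^s.$$

The output has ratio at most $R$ for $\tilde F$, and (4) completes the proof. $\square$

### 3.3 An approximation scheme for free eigenvectors

Under the Frobenius loss, one kernel can cheaply take over the repairs of many kernels of small weight. It does so by a rank-one update, as in the closed form of [13].

Fix $\delta\in(0,1)$ and put $k=\lceil\delta^{-2s}\rceil+1$.

---

**Algorithm 2** Repairing few kernels

1. Enumerate all sets $H$ of at most $k$ indices. For each, enumerate all weights $(\beta_i)_{i\in H}$ that are nonnegative integer multiples of $\delta/(k(1+\delta))$ and have sum at most 1.
2. For each choice, fix $K_i=K_i^0$ outside $H$. Minimize $F$ over $(K_i)_{i\in H}$ and $(\beta_i)_{i\notin H}$, which is a convex program.
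3. Return the best solution.

---

**Theorem 3.3.** *For the unrestricted problem with $p=1$ and $L_i=\|\cdot\|_F^s$, Algorithm 2 has ratio at most $(1+2\delta)^{s+1}$. It runs in polynomial time for fixed $\delta$.*

*Proof.* There are $m^k\,O(k/\delta)^k$ programs, which gives the running time.

Take an optimal solution, with $\sum_i\beta_i=1$ by monotonicity of $\omega$. Put $M=\sum_i\beta_iK_i$ and $T=(\sum_ih_i(K_i)^s)^{1/s}$. We first build a solution of value at most $(1+2\delta)^sF^*$ in which at most $k$ kernels differ from $K_i^0$. Note that $\mathcal K$ has Frobenius diameter at most $2\tau$.

*Case 1: $T\ge\tau/\delta$.* Replace $K_1$ by $M$, give it weight 1, and reset every other kernel to $K_i^0$. The SVM value is unchanged. The $\ell_s$ norm of the $h_i$ is at most $T+2\tau\le(1+2\delta)T$.

*Case 2: $T<\tau/\delta$.* Call $i$ light if $\beta_i\le\delta^{2s}$. At most $k-1$ indices are not light. By Hölder's inequality,

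$$\lambda:=\sum_{i\text{ light}}\beta_ih_i(K_i)\le\Big(\sum_{i\text{ light}}\beta_ih_i(K_i)^s\Big)^{1/s}\le\delta^2T.$$

Reset the light kernels to $K_i^0$, which increases no loss. Denote the resulting kernels by $\tilde K_i$ and their weighted sum by $\tilde M$. Since $K_i^0$ is the projection of $S_i$ onto $\mathcal K$, we have $\|K_i-K_i^0\|_F\le h_i(K_i)$. Hence $M\preceq\tilde M+\lambda I$.

Let $\alpha$ solve (1) for $\tilde M+\lambda I$. It is nonzero because $\omega>0$. Put $\mathbf z=Y\alpha/\|\alpha\|_2$. The concave objectives in (1) for $\tilde M+\lambda I$ and $\tilde M+\lambda\mathbf z\mathbf z^\top$ have the same value and gradient at $\alpha$. So $\alpha$ maximizes both, and

$$\omega(\tilde M+\lambda\mathbf z\mathbf z^\top)=\omega(\tilde M+\lambda I)\le\omega(M).$$

Let $\theta=\lambda/(\delta\tau)<1$ and $K^\sharp=(1-\theta)\tilde K_1+\theta\tau\mathbf z\mathbf z^\top\in\mathcal K$. Replace $\tilde K_1$ by $(\beta_1\tilde K_1+\delta K^\sharp)/(\beta_1+\delta)$, and replace the weights by $(\beta+\delta\mathbf e_1)/(1+\delta)$.

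The first kernel moves by at most $2\theta\tau\le2\delta T$. The combined kernel dominates $(\tilde M+\lambda\mathbf z\mathbf z^\top)/(1+\delta)$. By (2), the value is at most $(1+2\delta)^sF^*$.

In either case, round the weights of the at most $k$ exceptional kernels up to multiples of $\delta/k$. Then divide all weights by $1+\delta$. This costs a factor of at most $1+\delta$ and gives a feasible point of one of the enumerated programs. $\square$

### 3.4 Discussion

Proposition 3.1 solves the problem exactly for $\mathcal L_3$ when $p\ge2$ and every $S_i$ lies in $\mathcal K$. Section 4 shows that the condition on $S_i$ cannot be dropped, and that the time in Theorem 3.3 cannot be made polynomial in $1/\delta$, unless P = NP. It also shows that, under ETH, the ratio in Theorem 3.2 has the optimal order.

## 4 Hard Instances and Results

### 4.1 Data sets

Both reductions start from a *base sample* with examples $0,1,\dots,N$. Example 0 is negative and the others are positive. Write $\bar\omega$ for its SVM value.

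The actual sample has $G$ copies of each base example, and possibly some extra negative examples. Let $U=I_{N+1}\otimes\mathbf 1_G/\sqrt G$, with zero rows added for the extra examples. Then $U^\top U=I$. Substituting $\alpha=\sqrt G\,U\bar\alpha$ in (1) gives

$$\omega(K)\ge G\,\bar\omega(U^\top KU).\tag{7}$$

Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^{N+1}$ and a subspace $\mathcal Z\subseteq\mathbb R^{N+1}$ all vanish in coordinate 0. Let $\Pi$ be the orthogonal projector onto $\mathcal Z$. A pair $(w,\mathbf z)\in\mathbb R^m\times\mathcal Z$ has *margin* $\gamma$ if coordinates $1,\dots,N$ of $\sum_iw_i\mathbf x_i+\mathbf z$ are all at least $\gamma$. Below, $0/0=0$.

**Lemma 4.1.** *Define $a$ by $2/a=1+1/p+1/s$. For nonnegative $\beta,t,\theta,\zeta$ with $\|\beta\|_p\le1$, let*

$$\bar K=\sum_i\beta_it_i\mathbf x_i\mathbf x_i^\top+\theta\Pi+\zeta I.$$

*(a) If $K\succeq U\bar KU^\top$ and $(w,\mathbf z)$ has margin 2, then*

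$$\frac{\omega(K)}G\le\sum_i\frac{w_i^2}{2\beta_it_i}+\frac{\|\mathbf z\|_2^2}{2\theta}.$$

*(b) If $\bar\omega(\bar K)+\|t\|_s^s/(2s)\le\Phi$, then some $(w,\mathbf z)$ has margin $2-2\sqrt{\Phi\zeta}-\Phi/C$ and satisfies*

$$\frac{s+1}{2s}\|w\|_a^{2s/(s+1)}\le\Phi.$$

*Proof.* By SVM duality, $\bar\omega(\bar K)$ is the minimum of

$$\sum_i\frac{w_i^2}{2\beta_it_i}+\frac{\|\mathbf z\|_2^2}{2\theta}+\frac{\|\mathbf r\|_2^2}{2\zeta}+C\sum_j\big(1-y_j(f_j+b_0)\big)_+$$

over $w$, $\mathbf z\in\mathcal Z$, $\mathbf r\in\mathbb R^{N+1}$ and the bias $b_0$, where $\mathbf f=\sum_iw_i\mathbf x_i+\mathbf z+\mathbf r$.

For (a), use the same duality on the actual sample with kernel $U\bar KU^\top$. The predictor $\sqrt G\,U(\sum_iw_i\mathbf x_i+\mathbf z)$ with bias $-1$ has zero hinge loss, which gives the bound.

For (b), take a minimizer. The hinge terms of examples $j$ and 0 give $f_j-f_0\ge2-\Phi/C$. Also $|r_j-r_0|\le\sqrt2\|\mathbf r\|_2\le2\sqrt{\Phi\zeta}$. This proves the margin claim. Hölder's inequality gives

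$$\|w\|_a^2\le\Big(\sum_i\frac{w_i^2}{\beta_it_i}\Big)\|\beta\|_p\|t\|_s.$$

With $T=\|t\|_s$, it follows that $\Phi\ge\|w\|_a^2/(2T)+T^s/(2s)$. Minimizing over $T$ proves the last claim. $\square$

### 4.2 Hardness for the three loss functions

**Theorem 4.1.** *Fix $1\le p<\infty$ and one of $\mathcal L_1,\mathcal L_2,\mathcal L_3$. For the unrestricted problem, computing $F^*$ within additive error 1 is NP-hard. This holds even when $C,\tau,\rho$ and the entries of the $S_i$ are bounded by a polynomial in $n$.*

*Proof.* Take a 3-CNF formula with $\nu$ variables, where $\nu$ is large. Adding clauses $l\vee v\vee\bar v$ makes each literal $l$ occur as often as its negation. Then add at least one copy of $v\vee\bar v$ for each variable $v$, so that all $m=2\nu$ literals occur the same number $d$ of times. Satisfiability is unchanged.

*Instance.* The positive base examples are the clauses. Let $\mathbf x_i$ be the incidence vector of literal $i$, and let $\mathcal Z=\{0\}$. Set

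$$\eta=\nu^{-2},\quad G=256\nu^4/\eta^3,\quad C=8\nu^2/\eta,\quad\tau=2d\nu,\quad\sigma=m\tau^2/\eta.$$

Add $dG+1$ extra negative examples, and let $\mathbf u_0$ be their indicator vector normalized to unit length. Put $\mathbf u_i=U\mathbf x_i/\sqrt d$ and

$$P_i=dG\,\mathbf u_i\mathbf u_i^\top+(dG+1)\mathbf u_0\mathbf u_0^\top,\qquad S_i=\sigma P_i.$$

The $P_i$ are 0/1 matrices with equally many ones. Let $Q_i=I-\mathbf u_i\mathbf u_i^\top-\mathbf u_0\mathbf u_0^\top$. For $K\in\mathcal K$ define

$$\Gamma_i(K)=(dG+1)\tau-\langle P_i,K\rangle=\mathbf u_i^\top K\mathbf u_i+(dG+1)\,\mathrm{tr}(Q_iK).$$

Each of the three losses has the form

$$L(K-S_i)=c_0+c_1\big(\Gamma_i(K)+E_i(K)\big),$$

where $c_0$ and $c_1>0$ do not depend on $i$ or $K$. Here $E_i\ge0$, and $E_i(K)\le\tau^2/\sigma$ whenever $K$ vanishes outside the support of $P_i$. We check this for each loss.

- For $\mathcal L_1$, take $c_1=1$. Since $|K_{jl}|\le\sigma$, the term $E_i$ is the sum of $|K_{jl}|$ outside that support.
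- For $\mathcal L_3$, take $c_1=2\sigma$. Then $E_i=\|K\|_F^2/(2\sigma)$.
- For $\mathcal L_2$, take $c_1=1/\|P_i\|_F$. The component of $S_i-K$ along $P_i$ has length $x\ge\sigma\|P_i\|_F/2$, and the orthogonal component has length $x'\le\tau$. Use $0\le\sqrt{x^2+x'^2}-x\le x'^2/(2x)$.

Set $\rho=G/(2dc_1)$ and write $t_i=\Gamma_i(K_i)/d$. Then

$$\Psi:=\frac{F-\rho mc_0}G=\frac{\omega(\sum_i\beta_iK_i)}G+\frac12\sum_it_i+\frac1{2d}\sum_iE_i(K_i).$$

For all three losses we use Lemma 4.1 with $s=1$, so $1/a=1+1/(2p)$. Put $W=2\nu^{1/a}$, which lies in $[2\nu,2\nu^2]$.

*Satisfiable formulas.* For true literals take $w_i=2$, $\beta_i=\nu^{-1/p}$ and $t_i=W/\nu$. For false literals take all three to be zero. These $t_i$ are realized by

$$K_i=dt_i\,\mathbf u_i\mathbf u_i^\top+(\tau-dt_i)\mathbf u_0\mathbf u_0^\top\in\mathcal K.$$

Lemma 4.1(a) gives $\Psi\le W/2+W/2+\eta=W+\eta$.

*Unsatisfiable formulas.* Consider a feasible point with $\Psi\le2W$, so that $\|t\|_1\le8\nu^2$. We have $U=(\mathbf u_i\mathbf u_i^\top+Q_i)U$, as well as $\mathbf u_i^\top K_i\mathbf u_i\le dt_i$ and $\mathrm{tr}(Q_iK_i)\le t_i/G$. The inequality $(x+x')^2\le(1+\eta)(x^2+x'^2/\eta)$, applied to the seminorm defined by $K_i$, yields

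$$U^\top K_iU\preceq(1+\eta)\Big(t_i\mathbf x_i\mathbf x_i^\top+\frac{t_i}{\eta G}I\Big).$$

By (2) and (7), Lemma 4.1(b) applies with $\zeta=8\nu^2/(\eta G)$ and $\Phi=(1+\eta)\Psi\le8\nu^2$. It gives $w$ with margin $2-2\eta$ and $\|w\|_a\le(1+\eta)\Psi$.

The numbers $\tilde w_i=|w_i|/(2-2\eta)$ sum to at least 1 on every clause. In particular, $\tilde w_v^a+\tilde w_{\bar v}^a\ge1$ for each variable $v$.

Every clause contains a literal with $\tilde w_i\ge1/3$. Since the formula is unsatisfiable, two complementary literals both have this property. By concavity, that pair contributes at least $(1/3)^a+(2/3)^a=1+c_a$, where $0<c_a<1$. Hence

$$\Psi\ge\frac{1-\eta}{1+\eta}\,2(\nu+c_a)^{1/a}\ge(1-2\eta)(1+c_a/\nu)W.$$

The last lower bound holds trivially when $\Psi>2W$.

For large $\nu$, the two cases differ by at least $c_a$ in $\Psi$, hence by at least $c_aG>4$ in $F^*$. For $\mathcal L_2$, round $\rho$ to a rational number so that $F$ changes by at most 1. The remaining gap exceeds 2. $\square$

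On these instances $F^*$ and the Lipschitz constants are polynomially bounded. So a fully polynomial approximation scheme, or an iteration bound like that of [1, Theorem 3.2], would imply P = NP.

For $\mathcal L_3$, subtracting a multiple of $I$ from $S_i$ changes the loss only by a constant on $\mathcal K$. The hard matrices can thus be made indefinite with trace $\tau$. Among inputs of trace $\tau$, with $\mathcal L_3$ and $p\ge2$, psd similarities are therefore tractable and indefinite ones are NP-hard.

### 4.3 The cost of fixing the eigenvectors

We use ETH in the following form, which is equivalent to the usual one [8]. For some $c>0$, no deterministic algorithm decides 3-CNF formulas with $N_0$ clauses in time $O(2^{cN_0})$.

We also use one published theorem, with its output truncated to the length we need.

**Extractor theorem** (Zuckerman [18, Theorem 1.2]). *Fix $\delta\in(0,1)$. For all large $\nu$ there is a polynomial-time map $E:\{0,1\}^\nu\times[D]\to[q]$, with $D=O_\delta(\nu)$ and $q=2^{\lceil\delta\nu/2\rceil}$, that has the following property. If $X$ takes each value with probability at most $2^{-\delta\nu}$, and $J$ is independent and uniform on $[D]$, then $(J,E(X,J))$ is within total variation distance $1/4$ of uniform.*

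For such an $X$, at least half of the pairs $(j,\sigma)\in[D]\times[q]$ satisfy

$$\Pr[E(X,j)=\sigma]\ge\frac1{2q}.\tag{8}$$

Otherwise the remaining pairs would witness a distance greater than $1/4$.

**Lemma 4.2.** *Fix an integer $k\ge2$. Given a 3-CNF formula with sufficiently many clauses $N_0$, put $\nu=3\lceil N_0/k\rceil$, $B=4^\nu$ and $\Lambda=100B^2$. In time $B^{O(1)}$, with exponent independent of $k$, one can construct integers $q,m$ and an integer matrix $A$ with the following properties.*

*The matrix has $N$ rows, where $kq\le m\le N\le B$. It has at most $B$ columns, and its entries have absolute value at most $2\Lambda$. Also $m/q=O_k(\log m)$, and $m\to\infty$ as $N_0\to\infty$. Finally:*

*(a) If the formula is satisfiable, then $A\xi+\Lambda\mathbf 1_{\mathcal I}\ge\mathbf 1$ for some 0/1 vector $\xi$ and some $\mathcal I\subseteq[m]$ of size $m/q$.*

*(b) If it is unsatisfiable, and a real vector $\xi$ has $(A\xi)_j\ge1$ for all $j>m$, then $(A\xi)_j\le-\Lambda/(8kq)$ for at least $m/(2k)$ indices $j\le m$.*

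*Proof.* Split the clauses into $k$ groups, each involving at most $\nu$ variables. Let $\mathcal X_g\subseteq\{0,1\}^\nu$ encode the satisfying assignments of group $g$.

List the triples $(g,g',v)$ with $g<g'$ and $v$ a variable shared by both groups. Number them $l=0,1,\dots$; there are fewer than $k^2\nu$. Define $\phi_g:\mathcal X_g\to\mathbb Z$ as follows. Triple $l$ contributes $2^l$ times the value of $v$ to $\phi_g$, and $-2^l$ times the value of $v$ to $\phi_{g'}$.

Then $|\sum_g\phi_g(\chi_g)|<2^{k^2\nu}$. The sum is zero exactly when the assignments $\chi_1,\dots,\chi_k$ are consistent.

*The matrix.* Take the extractor for $\delta=1/(2k^2)$ and put $m=kDq$. Then $m/q=kD=O_k(\log m)$. The vector $\xi$ has these coordinates:

- one coordinate $\lambda$;
- a coordinate $u_g(\chi)$ for each $g$ and $\chi\in\mathcal X_g$;
- a coordinate $v_\pi(z)$ for each prime $\pi\le2^{\nu/k}$ and each $z\in\mathbb Z_\pi^k$ with $\sum_gz_g=0$.

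Each row of $A$ is $\lambda+\Lambda\ell(\xi)$ for a linear form $\ell$. The first $m$ forms, indexed by $(g,j,\sigma)\in[k]\times[D]\times[q]$, are

$$-\sum_{\chi:\,E(\chi,j)=\sigma}u_g(\chi).$$

The remaining forms, called *hard*, are

$$0,\qquad u_g(\chi),\qquad v_\pi(z),\qquad\lambda-\sum_\chi u_g(\chi),\qquad\sum_zv_\pi(z)-\lambda,$$

together with, for each $g$, $\pi$ and $c\in\mathbb Z_\pi$,

$$\sum_{\chi:\,\phi_g(\chi)\equiv c}u_g(\chi)-\sum_{z:\,z_g=c}v_\pi(z).\tag{9}$$

There are $O_k(2^\nu)$ rows and columns, which is at most $B$ for large $\nu$.

*Part (a).* Take consistent assignments $\chi_g$. Let $\lambda=1$, let $u_g$ indicate $\chi_g$, and let $v_\pi$ indicate $(\phi_g(\chi_g)\bmod\pi)_g$. All hard forms are nonnegative. Exactly $kD$ of the first $m$ forms equal $-1$, and the others vanish.

*Part (b).* The zero form gives $\lambda\ge1$. At $\xi/\lambda$ every hard form is at least $-1/\Lambda$, and so is every coordinate. Replace the negative coordinates of $\xi/\lambda$ by zero, and call the result $(1,u^+,v^+)$. Each form changes by at most $B/\Lambda$. So every hard form is now at least $-\eta$, where $\eta=2B/\Lambda=1/(50B)$.

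Let $H_g=\{\chi:u_g^+(\chi)>2^{-\delta\nu}/(2k)\}$. The total mass of $u_g^+$ is at most $1+\eta$, so $|H_g|\le4k2^{\delta\nu}$. We claim that some $u_g^+$ has mass greater than $1/(2k)$ outside $H_g$.

Suppose not, and fix a prime $\pi\le2^{\nu/k}$. By (9), the $v_\pi^+$-mass of the tuples with some $z_g\notin\phi_g(H_g)\bmod\pi$ is at most

$$\tfrac12+k\pi\eta\le\tfrac12+B\eta<1-\eta.$$

The total mass is at least $1-\eta$. Hence $\pi$ divides $\sum_g\phi_g(\chi_g)$ for some $(\chi_g)\in\prod_gH_g$.

These sums are nonzero because the formula is unsatisfiable. Each therefore has at most $k^2\nu$ prime divisors. It follows that there are at most $k^2\nu(4k)^k2^{\nu/(2k)}$ primes up to $2^{\nu/k}$. For large $\nu$ this contradicts Chebyshev's lower bound $\Omega(2^{\nu/k}/\nu)$, proving the claim.

For this $g$, normalize the part of $u_g^+$ outside $H_g$ to a distribution. Its probabilities are at most $2^{-\delta\nu}$. By (8), at least $Dq/2=m/(2k)$ pairs $(j,\sigma)$ satisfy

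$$\sum_{\chi:\,E(\chi,j)=\sigma}u_g^+(\chi)\ge\frac1{4kq}.$$

The corresponding entries of $A\xi$ are at most $\lambda(1+B-\Lambda/(4kq))$. Since $kq\le B$ and $\lambda\ge1$, this is at most $-\Lambda/(8kq)$. $\square$

To use the lemma, we choose eigenbases in which each of $m$ kernels has just one useful eigenvector. Its other eigenvectors are nearly orthogonal to the range of $U$.

**Theorem 4.2.** *Assume ETH, and fix $p,s$ with $\Delta>0$. No deterministic polynomial-time algorithm has approximation ratio $o((m/\log m)^\kappa)$ for either of the following problems:*

*(i) the restricted problem with $L_i(X)=\|X\|_F^s$;*

*(ii) the unrestricted problem with $L_i(X)=\|\Theta_i\circ X\|_F^s$, where the $\Theta_i$ are given symmetric matrices of positive weights and $\circ$ is the entrywise product.*

*This holds even when every $S_i$ is psd with trace $\tau$. In (i), each $S_i$ may also be required to have distinct eigenvalues.*

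*Proof.* Fix $k$ and apply Lemma 4.2. We construct $m+1$ similarity matrices $S_0,\dots,S_m$.

*Instance.* The positive base examples are the rows of $A$, and there are no extra examples. Let $\mathbf x_i=\mathbf e_i$ for $1\le i\le m$. Give $A$ a zero row for example 0, and let $\mathcal Z$ be its column space, of dimension $r_0$. Set

$$\tau=16\Lambda^2B^4,\qquad C=2\tau,\qquad\rho=G/(2s),$$

where $G$ is the least power of two with $G\ge48\tau^2(m+1)$.

Let $\mathbf g_1=\mathbf 1/\sqrt G,\mathbf g_2,\dots,\mathbf g_G$ be the normalized Hadamard basis of $\mathbb R^G$. Define

$$S_0=\frac\tau{r_0}U\Pi U^\top,\qquad S_i=\tau(\mathbf e_i\otimes\mathbf g_2)(\mathbf e_i\otimes\mathbf g_2)^\top\quad(1\le i\le m).$$

For (i), choose the eigenbases as follows, with $c$ ranging over $[G]$.

- For $i\ge1$, use the vectors $\mathbf e_i\otimes\mathbf g_c$, and the vectors $\mathbf e_j\otimes\mathbf e_c$ with $j\ne i$.
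- For $i=0$, use Gram–Schmidt to find an orthonormal basis $(\mathbf z_l)$ of $\mathbb R^{N+1}$ whose first $r_0$ members span $\mathcal Z$. Use $\mathbf z_l\otimes\mathbf g_c$ for $l\le r_0$, and $\mathbf z_l\otimes\mathbf e_c$ for $l>r_0$.

The projectors onto all these vectors are rational.

For (ii) and $i\ge1$, let $\Theta_i$ equal 1 on the diagonal block of example $i$ and $G$ elsewhere. Let $\Theta_0$ equal $G$ everywhere.

The construction takes time $B^{O(1)}$, with exponent independent of $k$. Put

$$d=m/q,\qquad W=2\Lambda d^{1/a},\qquad T=W^{2/(s+1)},\qquad\Phi_0=T^s=W^2/T.$$

Since $2/a\le3$ and $\kappa\le1$, we have $1\le T\le\Phi_0\le\Phi_0q^\kappa\le\tau$.

*Satisfiable formulas.* Take $\xi$ and $\mathcal I$ from Lemma 4.2(a). The pair $w=2\Lambda\mathbf 1_{\mathcal I}$, $\mathbf z=2A\xi$ has margin 2, and $\|\mathbf z\|_2^2\le16\Lambda^2B^3$. For $i\in\mathcal I$ set

$$\beta_i=\tfrac12d^{-1/p},\qquad t_i=Td^{-1/s},\qquad K_i=(1-t_i/\tau)S_i+t_iU\mathbf e_i\mathbf e_i^\top U^\top.$$

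Keep every other kernel equal to $S_i$. Give $S_0$ weight $1/2$ and the remaining kernels weight zero.

This point is feasible in both problems, and $h_i(K_i)=\sqrt2\,t_i$ for $i\in\mathcal I$. Lemma 4.1(a), with $\theta=\tau/(2r_0)$ and $\zeta=0$, gives

$$F^*/G\le\Phi_0+1+\frac{2^{s/2}}{2s}\Phi_0\le2^{s+1}\Phi_0.\tag{10}$$

*Unsatisfiable formulas.* Consider a feasible point with $F/G\le\tau$, and now put $t_i=h_i(K_i)$. Then $t_i^s\le2s\tau$, so $t_i\le3\tau$. We claim that

$$U^\top K_0U\preceq\tau\Pi+\frac{3\tau}GI,\qquad U^\top K_iU\preceq t_i\mathbf e_i\mathbf e_i^\top+\frac{3\tau}GI\quad(i\ge1).\tag{11}$$

In (i), for any vector $\mathbf x$, the map $U^\top$ sends $\mathbf x\otimes\mathbf g_1$ to $\mathbf x$. It sends $\mathbf x\otimes\mathbf g_c$ to zero for $c\ge2$, and $\mathbf x\otimes\mathbf e_c$ to $\mathbf x/\sqrt G$. By the trace constraint, eigenvectors of the last kind contribute at most $(\tau/G)I$ in total. For $i\ge1$, the eigenvalue of $K_i$ on $\mathbf e_i\otimes\mathbf g_1$ is at most $t_i$, because that of $S_i$ is zero. All eigenvalues of $K_0$ are at most $\tau$. This proves (11) in case (i).

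In (ii), $U^\top S_iU=0$ for $i\ge1$. The part of $K_i-S_i$ in the block of weight 1 contributes at most $t_i\mathbf e_i\mathbf e_i^\top$. The rest has Frobenius norm at most $t_i/G$. Likewise $\|K_0-S_0\|_F\le t_0/G$. This proves (11) in case (ii).

By (7) and (11), Lemma 4.1(b) applies with $\theta=\tau$, $\zeta=3\tau(m+1)/G$ and $\Phi=F/G$. Our choices give $2\sqrt{\Phi\zeta}+\Phi/C\le1$. So some pair $(w,A\xi)$ has margin 1.

The vectors $\mathbf x_i$ vanish in coordinates $j>m$, so Lemma 4.2(b) applies to $\xi$. At least $m/(2k)$ coordinates of $w$ must therefore be at least $\Lambda/(8kq)$. Using $1/a=1+\Delta/2\le2$,

$$\|w\|_a\ge\Big(\frac{dq}{2k}\Big)^{1/a}\frac\Lambda{8kq}\ge\frac{Wq^{\Delta/2}}{64k^3}.$$

The last inequality of Lemma 4.1(b) now gives

$$F/G\ge\frac{\Phi_0q^\kappa}{2^{13}k^6}.\tag{12}$$

This also holds when $F/G>\tau$, because $\tau\ge\Phi_0q^\kappa$.

*Running time.* The ratio between the bounds (12) and (10) is $\Omega_{k,s}((m/\log m)^\kappa)$. For each fixed $k$, an algorithm with ratio $o((m/\log m)^\kappa)$ thus decides all sufficiently large formulas. If it runs in polynomial time, the total time is $O_k(2^{c'N_0/k})$, with $c'$ independent of $k$. Taking $k$ large contradicts ETH.

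*Distinct eigenvalues.* In (i), replace $S_i$ by $(1-\epsilon)S_i+\epsilon S_i'$, where $S_i'\in\mathcal K_i$ has distinct eigenvalues. For $0<\epsilon<1/(r_0+1)$, the resulting eigenvalues are distinct and $\mathcal K_i$ is unchanged. Each $h_i$ changes by at most $2\epsilon\tau$. By Minkowski's inequality, $F^{1/s}$ changes by at most $2\epsilon\tau(\rho(m+1))^{1/s}$. A sufficiently small $\epsilon=B^{-O(1)}$ preserves the gap up to a constant factor. $\square$

Table 1 lists the consequences for the two Frobenius losses. An entry $\kappa$ means that ratio $O((m/\log m)^\kappa)$ is attainable in polynomial time and, under ETH, ratio $o((m/\log m)^\kappa)$ is not.

Table 1: Complexity of problem (3) under Frobenius losses

| Problem | $p=1$ | $1<p<2$ | $2\le p<\infty$ |
|---|---|---|---|
| Restricted, $\mathcal L_2$ | $\kappa=1/2$ | $\kappa=1/(2p)$ | $\kappa=1/(2p)$ |
| Restricted, $\mathcal L_3$ | $\kappa=1/3$ | $\kappa=(2-p)/(3p)$ | ratio 2; exact if all $S_i\in\mathcal K$ |
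| Unrestricted, $\mathcal L_2$ | NP-hard; ratio $1+\epsilon$ | NP-hard | NP-hard |
| Unrestricted, $\mathcal L_3$ | NP-hard; ratio $1+\epsilon$ | NP-hard | NP-hard; ratio 2; exact if all $S_i\in\mathcal K$ |

## 5 Conclusion

The efficiency obtained in [1] depends on its particular choice of MKL. With $\ell_p$-norm MKL and losses of order $s$, the problem remains exactly solvable when $1/p+1/s\le1$ and each loss vanishes at a feasible kernel. When $1/p+1/s>1$, the best polynomial-time ratio for this class of losses has order $(m/\log m)^\kappa$, assuming ETH. For $p=1$ and Frobenius losses, it is the restriction to fixed eigenvectors that causes this inapproximability.

These are worst-case results, on instances with many more examples than similarity matrices. We leave open whether the unrestricted problem has an approximation scheme for Frobenius losses with $p>1$, or for the entrywise loss $\mathcal L_1$.
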